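# The fuzzy Lagrange multiplier rule for robust multiobjective optimization in Asplund spaces: a complete characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Lipschitz multiobjective problems between Asplund spaces $X$ and $Y$ whose constraints depend upper semicontinuously on a parameter in a compact uncertainty set $\mathcal V$. We ask whether every approximate solution is close to a point where a Lagrangian with finitely many scenarios has a Fréchet subgradient of correspondingly small *norm*. We prove that this holds for all problems if and only if the dual $X^*$ is also Asplund or $\mathcal V$ is scattered. For separable $X$ and $\mathcal V=[0,1]$, the criterion is separability of $X^{**}$. The same condition characterizes strong duality under uniform invexity. The main tool is a mean value inequality for maximum functions along directions in the bidual. It holds in every Asplund space, and it replaces the weak\* closed convex hull in the fuzzy estimate for subgradients of a maximum by the norm closed convex hull.

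**Keywords** Approximate solutions · Optimality conditions · Duality · Fréchet subdifferential · Asplund spaces · Robust multiobjective optimization

**Mathematics Subject Classification (2020)** 46B22 · 49J52 · 90C29 · 90C34 · 90C46

## 1 Introduction

A robust optimization problem imposes its constraints for every scenario in an uncertainty set [1]. A multiplier rule should describe its solutions through finitely many of these scenarios. For nonsmooth multiobjective problems in finite dimensions, such rules were obtained by Chuong [4]. Saadati and Oveisiha [19] took up approximate solutions in Asplund spaces, and we follow their formulation.

Let $X$ be an Asplund space, $Y\neq\{0\}$ a Banach space, and $K\subset Y$ a pointed closed convex cone with nonempty interior. Let $\mathcal V$ be a nonempty compact Hausdorff space. Given a closed set $\Omega\subset X$ and maps $f:X\to Y$ and $g:X\times\mathcal V\to\mathbb R$, consider the robust problem

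$$
(\mathrm{RP})\qquad \min\nolimits_K\ f(x)\quad\text{s.t.}\quad x\in F:=\{x\in\Omega\mid g(x,v)\le0\ \ \forall v\in\mathcal V\}.
$$

Finitely many constraints $g_i(x,v_i)\le 0$, $v_i\in\mathcal V_i$, are included by taking for $\mathcal V$ the disjoint union of the $\mathcal V_i$. The sequentially compact sets used in [19] are discussed in Remark 3.2.

**Definition 1.1.** (See [19].) Let $\vartheta\in K$. A point $\bar x\in F$ is

1. *weakly robust $\vartheta$-efficient* if $f(x)-f(\bar x)+\vartheta\notin-\operatorname{int}K$ for all $x\in F$;
2. *weakly robust $\vartheta$-quasi-efficient* if $f(x)-f(\bar x)+\|x-\bar x\|\vartheta\notin-\operatorname{int}K$ for all $x\in F$.

For $\vartheta=0$ we say *weakly robust efficient*.

In [19, Theorem 3.2], a fuzzy necessary condition with an error small in norm is stated for the worst-case function $\max_v g(\cdot,v)$. The passage from this function to individual scenarios is made there under a weak\* closedness hypothesis, called (A4), on $(x,v)\mapsto\partial_xg(x,v)$. It produces weak\* closed convex hulls.

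Without such a hypothesis, the closest results we know are those of Mordukhovich and Nghia [13, Theorem 3.1], [14] and Pérez-Aros [17, Theorem 3.8 and Corollary 3.9]. They allow arbitrary index sets, but the error lies in a weak\* neighborhood, so it is controlled in only finitely many directions. A norm estimate appears in [17, Proposition 3.6], under the assumption that an infimum and a supremum can be interchanged.

Norm estimates are also standard for constraints with values in an Asplund space [12, 22]. However, a robust constraint continuous in $v$ takes values in $C(\mathcal V)$. This space is Asplund only when $\mathcal V$ is *scattered*, that is, when each nonempty subset has an isolated point [15]. Intervals, boxes and ellipsoids are thus excluded.

We determine exactly when the multiplier rule holds in norm. For Asplund $X$ and $Y$, it holds for all Lipschitz problems with upper semicontinuous uncertainty if and only if

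$$
X^*\text{ is Asplund}\qquad\text{or}\qquad\mathcal V\text{ is scattered}. \tag{1.1}
$$

For $\mathcal V=[0,1]$, the rule therefore holds in reflexive spaces and in the James space, and fails in $c_0$. In every Asplund space it holds with an error that is small in the weak, and not merely the weak\*, topology of $X^*$.

Section 2 collects the tools. Section 3 proves the mean value inequality and the resulting calculus for maximum functions. Section 4 derives the optimality conditions and the characterization (Theorem 4.5), and Section 5 treats duality.

## 2 Preliminaries

We write $B(x,r)$ for closed balls, $B_X$ for the closed unit ball, $\operatorname{cl}$ for norm closure, $K^+$ for the positive dual cone, and $\delta_\Omega$ for the indicator function. The Fréchet subdifferential of $\varphi$ at a point where it is finite is

$$
\widehat\partial\varphi(x):=\{\xi\in X^*\mid \varphi(x+u)\ge\varphi(x)+\langle\xi,u\rangle-o(\|u\|)\},
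$$

and $\widehat N(x;\Omega):=\widehat\partial\delta_\Omega(x)$. The corresponding limiting objects are denoted by $\partial$ and $N$; see [12].

A Banach space is Asplund if and only if its separable subspaces have separable duals. Equivalently, every nonempty weak\* compact subset of its dual has nonempty relatively weak\* open subsets of arbitrarily small diameter [18].

We use Ekeland's principle [6] in the following form. Let $\Theta$ be lower semicontinuous (l.s.c.) and bounded below on a complete metric space, let $\Theta(x_0)<\infty$, and let $\gamma>0$. Then some $x_1$ minimizes $\Theta+\gamma d(\cdot,x_1)$ and satisfies $\Theta(x_1)+\gamma d(x_0,x_1)\le\Theta(x_0)$.

**Lemma 2.1.** (See [12, Theorem 2.33].) *On an Asplund space, let $\varphi_1$ be $k$-Lipschitz and $\varphi_2$ l.s.c. around $x$. If $\xi\in\widehat\partial(\varphi_1+\varphi_2)(x)$ and $\gamma>0$, there are $x_i\in B(x,\gamma)$ and $\xi_i\in\widehat\partial\varphi_i(x_i)$ with $\|\xi-\xi_1-\xi_2\|\le\gamma$. In particular, $\|\xi-\xi_2\|\le k+\gamma$.*

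**Lemma 2.2.** *Let $\Psi$ be l.s.c. on an open set $U\subset X$ and finite at $x_0\in U$. Let $\xi\in X^*$ and $\gamma>0$.*

*(i) Suppose that $r>0$, $B(x_0,r)\subset U$, and $\Psi(x_0+u)\ge\Psi(x_0)+\langle\xi,u\rangle-\gamma r$ for $\|u\|\le r$. Then $\Psi$ has a Fréchet subgradient within $3\gamma$ of $\xi$ at some point of $U$.*

*(ii) If $\xi\in\widehat\partial\Psi(x_0)$, there is $\kappa>0$ such that every l.s.c. $\Psi'$ with $\Psi\le\Psi'\le\Psi+\kappa$ has a Fréchet subgradient within $3\gamma$ of $\xi$ at some point of $U$.*

*Proof.* (i) Ekeland's principle gives $x_1\in B(x_0,r/2)$ minimizing $\Psi-\xi+2\gamma\|\cdot-x_1\|$ on $B(x_0,r)$. Apply Lemma 2.1.

(ii) Choose $r$ so that the inequality in (i) holds with $\gamma/2$ in place of $\gamma$. Put $\kappa=\gamma r/2$ and apply (i) to $\Psi'$. ∎

The next lemma is a version of the multidirectional mean value inequality of Clarke and Ledyaev [5].

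**Lemma 2.3.** *Let $D\subset B_X$ be nonempty and convex, and let $u$ be Lipschitz on an open set $U\supset B(y,r)$, where $r>0$. If $\inf_{h\in D}\langle\xi,h\rangle\le c$ for all $x\in U$ and $\xi\in\widehat\partial u(x)$, then*

$$\inf_{h\in D}u(y+rh)\le u(y)+cr.$$

*Proof.* We may assume that $D$ is closed. Suppose that the infimum exceeds $u(y)+c'r$ for some $c'>c$, and take $0<\gamma<(c'-c)/4$. Give $\mathbb R\times X$ the sum norm and consider the closed convex set

$$C=\{(s,y+sh)\mid 0\le s\le r,\ h\in D\}.$$

Apply Ekeland's principle on $C$ to $(s,x)\mapsto u(x)-c's$, starting from $(0,y)$. The resulting point has $s<r$. Two applications of Lemma 2.1 give a subgradient $\xi$ of $u$ in $U$ and a Fréchet normal $\nu$ to $C$, at a point with $s<r$, such that $\|(-c',\xi)+\nu\|\le2\gamma$.

At that point every $(1,h)$ with $h\in D$ is a feasible direction, so $\langle\nu,(1,h)\rangle\le0$. Hence $\inf_{h\in D}\langle\xi,h\rangle\ge c'-4\gamma>c$, a contradiction. ∎

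We also need a standard induction principle of Cantor–Bendixson and Szlenk type.

**Lemma 2.4.** *Let $T$ be compact. Suppose that certain subsets are called small, that subsets of small sets are small, and that every nonempty closed set has a nonempty relatively open small subset. Then the closed sets can be given ordinal ranks with the following property. Each nonempty closed $A$ contains a nonempty closed small set $A'$ such that every closed set contained in $A\setminus A'$ has smaller rank than $A$.*

*Proof.* Put $T_0=T$. Obtain $T_{\alpha+1}$ by removing a nonempty relatively open small subset from $T_\alpha$, and take intersections at limit ordinals. Eventually $T_\alpha=\emptyset$. Let the rank of $A$ be the least $\alpha$ with $A\cap T_\alpha=\emptyset$. For $A\ne\emptyset$, compactness shows that this rank has the form $\beta+1$. Take $A'=A\cap T_\beta$. ∎

**Assumptions.** We impose only the following conditions on (RP).

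- **(A1)** Every point of $X$ has a neighborhood on which $f$ and all the functions $g(\cdot,v)$ have a common Lipschitz constant.
- **(A2)** For every $x$, the function $g(x,\cdot)$ is upper semicontinuous (u.s.c.).

Fix $e\in\operatorname{int}K$ and put $\mathcal B=\{y^*\in K^+\mid\langle y^*,e\rangle=1\}$. This set is nonempty, convex and weak\* compact. By separation,

$$
y\notin-\operatorname{int}K\iff\max_{y^*\in\mathcal B}\langle y^*,y\rangle\ge0. \tag{2.1}
$$

A *multiplier* is a pair $(y^*,\mu)$, where $y^*\in K^+$, $\mu:\mathcal V\to\mathbb R_+$ has finite support, and $\langle y^*,e\rangle+\sum_v\mu_v=1$. Its *Lagrangian* is

$$L_{y^*,\mu}(x)=\langle y^*,f(x)\rangle+\sum_v\mu_v\,g(x,v).$$

For $\bar x\in F$, put $\mathcal V_\varepsilon(\bar x)=\{v\mid g(\bar x,v)\ge-\varepsilon\}$. This set is compact by (A2).

**Definition 2.1.** A point $\bar x\in F$ satisfies the *fuzzy Lagrange condition* $(\mathrm L_\vartheta)$ if for every $\varepsilon>0$ there are $x\in\Omega\cap B(\bar x,\varepsilon)$ and a multiplier $(y^*,\mu)$ with $\operatorname{supp}\mu\subset\mathcal V_\varepsilon(\bar x)$ such that

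$$
0\in\widehat\partial\big(L_{y^*,\mu}+\delta_\Omega\big)(x)+\big(\langle y^*,\vartheta\rangle+\varepsilon\big)B_{X^*}. \tag{2.2}
$$

**Remark 2.1.** By the limiting sum rule [12, Theorem 3.36], (2.2) implies

$$
0\in\partial\langle y^*,f\rangle(x)+\sum_v\mu_v\,\partial_xg(x,v)+N(x;\Omega)+\big(\langle y^*,\vartheta\rangle+\varepsilon\big)B_{X^*},
$$

with all terms evaluated at the same point. The necessity of (1.1) will be proved for (2.2), not for this weaker consequence.

## 3 Subgradients of maximum functions

In this section $T$ is a nonempty compact space and $U\subset X$ is open. The functions $G_t:U\to\mathbb R$, $t\in T$, are $\ell$-Lipschitz with $\ell>0$, and $t\mapsto G_t(x)$ is u.s.c. for every $x$. Put

$$
\phi=\max_{t\in T}G_t,\qquad \Sigma=\bigcup\{\widehat\partial G_t(x)\mid x\in U,\ t\in T\}.
$$

The first theorem shows that a common descent direction for the $G_t$ in $X^{**}$ yields actual descent of $\phi$ in $X$.

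**Theorem 3.1.** *Let $R>0$, $B(\bar x,R)\subset U$ and $z\in B_{X^{**}}$. Suppose that $\langle z,\xi\rangle\le c$ for all $\xi\in\Sigma$. Then, for every weak\* neighborhood $W$ of $z$ in $X^{**}$,*

$$
\inf_{h\in W\cap B_X}\phi(\bar x+Rh)\le\phi(\bar x)+cR.
$$

*Proof.* Different indices may require different directions. We therefore move a finite set of points, one of which serves each index, and then show that this set can be kept small.

Let $\mathcal D$ be the family of sets $W'\cap B_X$, where $W'$ is a convex weak\* neighborhood of $z$. By Goldstine's theorem, $z$ lies in the weak\* closure of every $D\in\mathcal D$. Hence

$$
\inf_{h\in D}\langle\xi,h\rangle\le c\qquad(\xi\in\Sigma,\ D\in\mathcal D). \tag{3.1}
$$

For a nonempty finite set $A\subset U$, define

$$\Phi(A)=\max_{t\in T}\min_{a\in A}G_t(a).$$

Call $(A,r)$ *admissible* if $0<r\le R$ and $A\subset B(\bar x,R-r)$.

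**Step 1.** *For admissible $(A,r)$, $D\in\mathcal D$ and $\gamma>0$, there is a nonempty finite set $H\subset D$ with*

$$
\Phi(A+rH)\le\Phi(A)+(c+\gamma)r. \tag{3.2}
$$

Indeed, the sets

$$
O_h=\Big\{t\in T\ \Big|\ \min_{a\in A}G_t(a+rh)<\Phi(A)+(c+\gamma)r\Big\},\qquad h\in D,
$$

are open. They cover $T$ by (3.1) and Lemma 2.3, applied at a point $a\in A$ with $G_t(a)\le\Phi(A)$. Take a finite subcover.

**Step 2.** For a finite set $H\subset B_X$, put $\operatorname{osc}(\zeta,H)=\max_{h,h'\in H}\langle\zeta,h-h'\rangle$. This is weak\* continuous in $\zeta\in X^*$ and at most $2\|\zeta\|$. Fix $\varepsilon>0$. We claim:

*For every weak\* compact $C\subset B_{X^*}$ and all $(A,r),D,\gamma$ as in Step 1, the set $H$ can be chosen to satisfy also*

$$
\operatorname{osc}(\zeta,H)\le3\varepsilon+\gamma\qquad(\zeta\in C). \tag{3.3}
$$

Since $X$ is Asplund, Lemma 2.4 applies to $(B_{X^*},w^*)$, the small sets being those of diameter at most $\varepsilon$. We argue by induction on the rank of $C$. The case $C=\emptyset$ is Step 1.

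Otherwise, take $C'\subset C$ from Lemma 2.4 and pick $\zeta_0\in C'$. Shrinking $D$ within $\mathcal D$, assume that $|\langle\zeta_0,h\rangle-\langle z,\zeta_0\rangle|<\varepsilon/2$ on $D$. Then

$$
\operatorname{osc}(\zeta,H)<3\varepsilon\quad\text{for all }\zeta\in C'\text{ and all finite }H\subset D. \tag{3.4}
$$

Choose an integer $n\ge4/\gamma$, and put $A_0=A$ and $E_0=\emptyset$. For $j=1,\dots,n$, apply the induction hypothesis to the compact set $E_{j-1}\subset C\setminus C'$, with data $(A_{j-1},r/n)$, $D$, $\gamma/2$. Call the resulting set $H_j$, and put

$$
A_j=A_{j-1}+\tfrac rnH_j,\qquad E_j=E_{j-1}\cup\{\zeta\in C\mid\operatorname{osc}(\zeta,H_j)\ge3\varepsilon\}.
$$

Each pair $(A_{j-1},r/n)$ is admissible. Each $E_j$ is compact and misses $C'$ by (3.4). So the construction can be carried out.

Let $H=\frac1n(H_1+\dots+H_n)$. Then $H\subset D$ by convexity, and $A+rH=A_n$. Adding the $n$ inequalities for $\Phi$ gives (3.2).

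Now fix $\zeta\in C$. If $\zeta\notin E_j$, then $\operatorname{osc}(\zeta,H_j)<3\varepsilon$. If $\zeta\in E_{j-1}$, then $\operatorname{osc}(\zeta,H_j)\le3\varepsilon+\gamma/2$. The remaining case $\zeta\in E_j\setminus E_{j-1}$ occurs for at most one $j$. Consequently

$$
\operatorname{osc}(\zeta,H)=\frac1n\sum_{j=1}^n\operatorname{osc}(\zeta,H_j)\le3\varepsilon+\frac\gamma2+\frac2n\le3\varepsilon+\gamma,
$$

which proves the claim.

**Step 3.** Apply the claim with $C=B_{X^*}$, $A=\{\bar x\}$, $r=R$, $\gamma=\varepsilon$ and $D\subset W$. Then $\operatorname{diam}H\le4\varepsilon$. For any $h\in H$ we obtain

$$
\phi(\bar x+Rh)\le\Phi(\bar x+RH)+4\ell R\varepsilon\le\phi(\bar x)+(c+\varepsilon+4\ell\varepsilon)R.
$$

Since $\varepsilon$ is arbitrary, the theorem follows. ∎

**Corollary 3.2.** *For every $\bar x\in U$, we have $\widehat\partial\phi(\bar x)\subset\operatorname{cl}\operatorname{co}\Sigma$, the closure being taken in norm.*

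*Proof.* Otherwise there are $\xi_0\in\widehat\partial\phi(\bar x)$, $z\in B_{X^{**}}$ and $c<c'<\langle z,\xi_0\rangle$ with $z\le c$ on $\Sigma$. Let $W=\{z'\in X^{**}\mid\langle z',\xi_0\rangle>c'\}$. Uniformly in $h\in W\cap B_X$,

$$\phi(\bar x+Rh)\ge\phi(\bar x)+c'R-o(R).$$

This contradicts Theorem 3.1 for small $R$. ∎

**Remark 3.1.** With weak\* closure, Corollary 3.2 follows from [13, Theorem 3.1]. For a weak\* compact family of linear functionals, it reduces to the classical coincidence of the norm and weak\* closed convex hulls; see [9, 15]. The averaging in Step 2 adapts an idea of Zalcwasser [21] and Gillespie and Hurwitz [7] for convex combinations of continuous functions.

**Remark 3.2.** Compactness was used only to attain maxima and in Step 1. If $X$ is separable, the cover in Step 1 can be indexed by a countable dense subset of $D$. Theorem 3.1, and with it Corollary 3.2 and Theorem 3.4 below, then hold for sequentially compact $T$ as well.

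For nonseparable $X$ this is false. Take the Asplund space $X=C_0[0,\omega_1)$, $T=[0,\omega_1)$ and $G_t(x)=x(t)$. Then $\phi\ge0=\phi(0)$, although every element of $\operatorname{co}\Sigma$ has norm one.

Corollary 3.2 combines subgradients taken at different points. To obtain a subgradient of one function at one point, we shall replace $\phi$ by the $G_t$ in small portions. The next lemma controls one replacement.

**Lemma 3.3.** *Let $w_t:U\to\mathbb R$, $t\in T$, be $k$-Lipschitz with $k>0$, u.s.c. in $t$, and such that $\max_tw_t\equiv0$. Let $\Psi$ be l.s.c. on $U$, and let $\xi\in\widehat\partial\Psi(x_0)$ for some $x_0\in U$. For every $z\in X^{**}$ and $\gamma>0$, there are $t\in T$, $x\in U$ and $\xi'\in\widehat\partial(\Psi+w_t)(x)$ with*

$$\|\xi'-\xi\|\le3k,\qquad\langle z,\xi'-\xi\rangle\ge-\gamma.$$

*Proof.* We may assume that $x_0=0$, $\xi=0$, $\Psi(0)=0$, $\|z\|\le1$ and $\gamma\le k$. Choose $R>0$ such that $B(0,R)\subset U$ and $\Psi(x)\ge-\frac\gamma4\|x\|$ on this ball. For $\|y\|<R/10$, define

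$$
P_t(y)=\inf_{\|x\|\le R}\big\{\Psi(x)+w_t(x)+2k\|x-y\|\big\}.
$$

For $\|x\|\le R$ we have

$$
\Psi(x)+w_t(x)+2k\|x-y\|\ge w_t(y)-\tfrac\gamma4\|y\|+\tfrac{3k}4\|x-y\|, \tag{3.5}
$$

while the choice $x=0$ gives

$$
P_t(y)\le w_t(y)+3k\|y\|. \tag{3.6}
$$

Thus the $P_t$ are finite and $2k$-Lipschitz. They are u.s.c. in $t$, being infima of u.s.c. functions. Moreover,

$$\max_tP_t(0)\le0,\qquad\max_tP_t(y)\ge-\tfrac\gamma4\|y\|.$$

The conclusion of Theorem 3.1 therefore fails for the family $(P_t)$ with $c=-\gamma/2$. Hence there are $t$, $y$ and $\eta\in\widehat\partial P_t(y)$ with $\langle z,\eta\rangle>-\gamma/2$. Note that $\|\eta\|\le2k$.

Choose $0<r<R/10-\|y\|$ such that

$$P_t(y+u)\ge P_t(y)+\langle\eta,u\rangle-\gamma r/12\qquad(\|u\|\le r).$$

Let $x_1$ attain the infimum defining $P_t(y)$ up to $\gamma r/12$. By (3.5) and (3.6), $\|x_1-y\|<R/2$, so $B(x_1,r)\subset B(0,R)$. For $\|u\|\le r$ it follows that

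$$
\begin{aligned}
(\Psi+w_t)(x_1+u)&\ge P_t(y+u)-2k\|x_1-y\|\\
&\ge(\Psi+w_t)(x_1)+\langle\eta,u\rangle-\gamma r/6.
\end{aligned}
$$

Lemma 2.2(i) gives a subgradient $\xi'$ of $\Psi+w_t$ in $U$ with $\|\xi'-\eta\|\le\gamma/2$. It satisfies both inequalities. ∎

Let $\mathcal G$ be the set of finite convex combinations of the $G_t$, and put

$$
\Lambda=\bigcup\big\{\widehat\partial(p+\delta_\Omega)(x)\mid p\in\mathcal G,\ x\in U\cap\Omega\big\}.
$$

**Theorem 3.4.** *Let $\bar x\in U\cap\Omega$ and $\xi_0\in\widehat\partial(\phi+\delta_\Omega)(\bar x)$. Then $S\xi_0\in\operatorname{cl}S(\Lambda)$ for every bounded linear operator $S$ from $X^*$ into an Asplund space $Z$. In particular:*

*(i) $\xi_0$ lies in the weak closure of $\Lambda$;*

*(ii) if $X^*$ is Asplund, $\xi_0$ lies in the norm closure of $\Lambda$.*

*Proof.* Let $\Gamma_0\subset\mathbb R\times Z$ consist of the pairs $(s,S\xi)$ such that $0\le s\le1$ and

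$$
\xi\in\widehat\partial\big((1-s)\phi+sp+\delta_\Omega\big)(x)\quad\text{for some }p\in\mathcal G,\ x\in U\cap\Omega. \tag{3.7}
$$

Put $\Gamma=\operatorname{cl}\Gamma_0$. Then $(0,S\xi_0)\in\Gamma$. We first show that

$$
(\tau,q^*)\in\widehat N((s,q);\Gamma),\quad s<1\quad\Longrightarrow\quad\tau\le0. \tag{3.8}
$$

For small $\sigma>0$, choose $(s_1,S\xi)\in\Gamma_0$ within $\sigma^2$ of $(s,q)$; then $s_1+\sigma\le1$. Let $\Psi$ be the corresponding function in (3.7). Apply Lemma 3.3 with

$$w_t=\sigma(G_t-\phi),\qquad k=2\ell\sigma,\qquad z=S^*q^*,\qquad\gamma=\sigma^2.$$

The function $\Psi+w_t$ again has the form in (3.7), with parameter $s_1+\sigma$. So $(s_1+\sigma,S\xi')\in\Gamma_0$. The difference $d$ between this point and $(s,q)$ satisfies

$$\|d\|=O(\sigma),\qquad\langle(\tau,q^*),d\rangle\ge\tau\sigma-O(\sigma^2).$$

The definition of a Fréchet normal gives $\tau\sigma\le o(\sigma)$, which proves (3.8).

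Now fix $\varepsilon>0$ and put $\Theta(s,q)=\|q-S\xi_0\|-\varepsilon s$. Ekeland's principle gives $(s_0,q_0)\in\Gamma$ with $\Theta(s_0,q_0)\le0$ that minimizes on $\Gamma$ the Lipschitz function

$$\Theta(s,q)+\tfrac\varepsilon4\big(|s-s_0|+\|q-q_0\|\big).$$

Every Fréchet subgradient of this function has first component at most $-3\varepsilon/4$. If $s_0<1$, Lemma 2.1 in the Asplund space $\mathbb R\times Z$ gives a Fréchet normal to $\Gamma$ with $\tau\ge\varepsilon/2$ at a point with $s<1$. This contradicts (3.8). Hence $s_0=1$ and $\|q_0-S\xi_0\|\le\varepsilon$.

Finally, approximate $(1,q_0)$ by points $(s,S\xi)\in\Gamma_0$. The function in (3.7) is the sum of $p+\delta_\Omega$ and a $2\ell(1-s)$-Lipschitz function, so $\operatorname{dist}(\xi,\Lambda)\le2\ell(1-s)$ by Lemma 2.1. Thus $q_0\in\operatorname{cl}S(\Lambda)$. Letting $\varepsilon\downarrow0$ proves the first assertion. For (i) take $Z=\mathbb R^n$, and for (ii) take the identity of $X^*$. ∎

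**Remark 3.3.** The use of (3.8) is a normal cone argument for invariance, in the spirit of the relations between weak tangents and normals in [2].

When the family is small in a suitable sense, no assumption on $X^*$ is needed.

**Theorem 3.5.** *Suppose that, for every $\varepsilon>0$, each nonempty closed subset of $T$ has a nonempty relatively open subset $O$ such that $G_t-G_{t'}$ is $\varepsilon$-Lipschitz for all $t,t'\in O$. Then $\widehat\partial(\phi+\delta_\Omega)(\bar x)\subset\operatorname{cl}\Lambda$ for all $\bar x\in U\cap\Omega$.*

*Proof.* Fix $\varepsilon>0$. Apply Lemma 2.4, calling a set small if $G_t-G_{t'}$ is $\varepsilon$-Lipschitz for all its elements $t,t'$. Call a function $u$ on $U$ *simple* if $u-G_t$ is $\varepsilon$-Lipschitz for some $t$. For a closed set $A\subset T$ and a finite set $\mathcal F$ of simple functions, not both empty, put

$$\phi_{A,\mathcal F}=\max\big(\{G_t\mid t\in A\}\cup\mathcal F\big).$$

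We show by induction on the rank of $A$ that $\operatorname{dist}(\xi,\Lambda)\le\varepsilon$ whenever $\xi\in\widehat\partial(\phi_{A,\mathcal F}+\delta_\Omega)(x)$ and $x\in U\cap\Omega$. The case $A=T$, $\mathcal F=\emptyset$ then gives the theorem.

Let $A=\emptyset$. The functions $u_n=\frac1n\log\sum_{u\in\mathcal F}\exp(nu)$ converge to $\max\mathcal F$ uniformly from above. By Lemma 2.2(ii), $\xi$ is a norm limit of elements $\xi_n\in\widehat\partial(u_n+\delta_\Omega)(x_n)$ with $x_n\in U$. The outer function in $u_n$ is smooth, and its gradient at $(u(x_n))_{u\in\mathcal F}$ is a probability vector $(\lambda_u)$. Since the functions $u$ are Lipschitz,

$$\xi_n\in\widehat\partial\Big(\sum_u\lambda_uu+\delta_\Omega\Big)(x_n).$$

The sum $\sum_u\lambda_uu$ differs from a member of $\mathcal G$ by an $\varepsilon$-Lipschitz function. Lemma 2.1 gives $\operatorname{dist}(\xi_n,\Lambda)\le\varepsilon$, and the same bound follows for $\xi$.

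Let $A\ne\emptyset$, and take $A'$ from Lemma 2.4. For $\kappa>0$, the function $u=\kappa+\max_{t\in A'}G_t$ is simple. With $\mathcal F'=\mathcal F\cup\{u\}$ we have

$$\phi_{A,\mathcal F}\le\phi_{A,\mathcal F'}\le\phi_{A,\mathcal F}+\kappa.$$

For suitable $\kappa$, Lemma 2.2(ii) gives $x'\in U$ and $\xi'\in\widehat\partial(\phi_{A,\mathcal F'}+\delta_\Omega)(x')$ as close to $\xi$ as we wish. The closed set

$$A''=\{t\in A\mid G_t(x')\ge u(x')-\kappa/2\}$$

misses $A'$, so it has smaller rank than $A$. Because the Lipschitz constants are bounded, $\phi_{A,\mathcal F'}=\phi_{A'',\mathcal F'}$ near $x'$. By induction, $\operatorname{dist}(\xi',\Lambda)\le\varepsilon$, and the same bound follows for $\xi$. ∎

## 4 Robust necessary optimality conditions

We first apply Section 3 to (RP), and then show that the hypotheses on $X$ and $\mathcal V$ are exact.

**Theorem 4.1.** *Assume (A1) and (A2), and let $\bar x$ be weakly robust $\vartheta$-quasi-efficient.*

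*(i) If $X^*$ is Asplund, then $\bar x$ satisfies $(\mathrm L_\vartheta)$.*

*(ii) If $Y$ is Asplund and $\mathcal V$ is scattered, then $\bar x$ satisfies $(\mathrm L_\vartheta)$.*

*(iii) In all cases, $(\mathrm L_\vartheta)$ holds after any prescribed weak neighborhood of $0$ in $X^*$ is added to the right side of (2.2).*

*Proof.* Fix $\varepsilon>0$. Choose an open ball $U\subset B(\bar x,\varepsilon)$ around $\bar x$ on which the data have a common Lipschitz constant $\ell_0$. Take it so small that $g(x,v)<0$ for $x\in U$ and $v\notin\mathcal V_\varepsilon(\bar x)$.

Let $T$ be the disjoint union of $(\mathcal B,w^*)$ and $\mathcal V_\varepsilon(\bar x)$, and define

$$
G_{y^*}(x)=\big\langle y^*,f(x)-f(\bar x)+\|x-\bar x\|\vartheta\big\rangle,\qquad G_v(x)=g(x,v).
$$

The standing hypotheses of Section 3 hold, and $\phi(\bar x)=0$. Let $x\in U\cap\Omega$. If $x\in F$, then $\phi(x)\ge0$ by (2.1). If $x\notin F$, a violated scenario belongs to $\mathcal V_\varepsilon(\bar x)$, so $\phi(x)>0$. Hence $0\in\widehat\partial(\phi+\delta_\Omega)(\bar x)$.

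Up to a constant, every $p\in\mathcal G$ equals $L_{y^*,\mu}+\langle y^*,\vartheta\rangle\|\cdot-\bar x\|$ for a multiplier with $\operatorname{supp}\mu\subset\mathcal V_\varepsilon(\bar x)$. By Lemma 2.1, each $\xi\in\Lambda$ therefore satisfies

$$
\xi\in\widehat\partial(L_{y^*,\mu}+\delta_\Omega)(x)+\big(\langle y^*,\vartheta\rangle+\varepsilon/2\big)B_{X^*}
$$

for such a multiplier and some $x\in U\cap\Omega$. Assertions (i) and (iii) now follow from Theorem 3.4.

For (ii) we check the hypothesis of Theorem 3.5. A closed subset of $T$ that meets $\mathcal V_\varepsilon(\bar x)$ has an isolated point. A nonempty closed subset of $\mathcal B$ has nonempty relatively open subsets of arbitrarily small diameter. This suffices, since $G_{y_1^*}-G_{y_2^*}$ has Lipschitz constant at most $(\ell_0+\|\vartheta\|)\|y_1^*-y_2^*\|$. ∎

**Corollary 4.2.** *Assume (A1), (A2) and the hypothesis of Theorem 4.1(i) or (ii). Let $\bar x$ be weakly robust $\vartheta$-efficient. For all $\eta,\gamma>0$, some $x_\eta\in F\cap B(\bar x,\eta)$ satisfies $(\mathrm L_{(\vartheta+\gamma e)/\eta})$.*

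*Proof.* Put $\vartheta'=\vartheta+\gamma e\in\operatorname{int}K$ and

$$\rho(y)=\max\{\langle y^*,y\rangle\mid y^*\in K^+,\ \langle y^*,\vartheta'\rangle=1\}.$$

By (2.1) with $\vartheta'$ in place of $e$, the continuous function $\rho(f(\cdot)-f(\bar x))$ is at least $-1$ on the closed set $F$. It vanishes at $\bar x$. Ekeland's principle with constant $1/\eta$ and the subadditivity of $\rho$ give $x_\eta\in F\cap B(\bar x,\eta)$ with

$$\rho\big(f(x)-f(x_\eta)\big)+\|x-x_\eta\|/\eta\ge0\qquad(x\in F).$$

Since $\rho(y+s\vartheta')=\rho(y)+s$, the point $x_\eta$ is weakly robust $\vartheta'/\eta$-quasi-efficient. Apply Theorem 4.1. ∎

A constraint qualification gives the Karush–Kuhn–Tucker form.

**Corollary 4.3.** *In Theorem 4.1(i) or (ii), suppose that there is $c>0$ with the following property: $\|\xi\|\ge c$ whenever $\xi\in\widehat\partial(L_{0,\mu}+\delta_\Omega)(x)$, $x\in B(\bar x,c)$, and $(0,\mu)$ is a multiplier supported in $\mathcal V_c(\bar x)$. Then the pairs in (2.2) can be rescaled so that $\langle y^*,e\rangle=1$, with $\sum_v\mu_v$ bounded as $\varepsilon\downarrow0$.*

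*Proof.* Put $\lambda=\langle y^*,e\rangle$. Then $\|y^*\|\le b\lambda$, where $b$ bounds $\mathcal B$. For small $\varepsilon$, remove the term $\langle y^*,f\rangle$ from (2.2) by Lemma 2.1. This gives

$$c(1-\lambda)\le b(\ell_0+\|\vartheta\|)\lambda+2\varepsilon.$$

So $\lambda$ stays away from zero, and we may divide by it. ∎

**Remark 4.1.** Corollary 4.2 and Theorem 4.1 are counterparts of [19, Theorems 3.1–3.3]. They need no assumption (A4) and involve no weak\* closure. In part (i), $Y$ may be any Banach space. The next example shows that one cannot take $\varepsilon=0$ under (A1) and (A2).

**Example 4.1.** Let $X=Y=\mathbb R$, $K=\mathbb R_+$, $e=1$, $\Omega=[-1,1]$ and $\mathcal V=[0,1]$. Put

$$f(x)=-x,\qquad g(x,v)=-x+\max\{0,\,2v-4|x-v|\}.$$

Since $g(x,0)=-x$ and $g(x,x)=x$ for $x\in[0,1]$, we have $F=\{0\}$. Nevertheless, every Lagrangian equals $-x$ near $0$.

We turn to the converse. Let $\mathbb D$ be the tree of finite sequences of zeros and ones, and write $s\preceq t$ if $s$ is an initial segment of $t$.

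**Lemma 4.4.** *If $X^*$ is not Asplund, there are bounded families $(h_t)_{t\in\mathbb D}\subset X$ and $(\zeta_s)_{s\in\mathbb D}\subset X^*$ such that*

$$
\langle\zeta_s,h_t\rangle=\begin{cases}1,&s\preceq t,\\0,&\text{otherwise}.\end{cases} \tag{4.1}
$$

*Proof.* We use Brooker's exact form [3, Theorem 3.1(i)] of a construction of Stegall [20]. For the identity operator, and after rescaling, it states the following. If $E$ is separable and $E^*$ is not, there are bounded families $(\xi_a)\subset E$ and $(z_a)\subset E^*$, indexed by the finite sequences of natural numbers, with $\langle z_b,\xi_a\rangle=1$ for $a\preceq b$ and $\langle z_b,\xi_a\rangle=0$ otherwise.

Apply this to a suitable subspace $E\subset X^*$, and extend the $z_b$ to elements of $X^{**}$ without increasing their norms. It remains to pass from $X^{**}$ to $X$.

Split $\mathbb N$ into infinite sets $N_0$ and $N_1$, and enumerate $\mathbb D$ by nondecreasing length. We choose $a(s)$, $\zeta_s$ and $h_s$ recursively. Put $a(\emptyset)=\emptyset$ and $\zeta_\emptyset=\xi_\emptyset$, and choose $h_\emptyset$ with $\langle\zeta_\emptyset,h_\emptyset\rangle=1$.

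For $s=(p,i)$ with $i\in\{0,1\}$, let $I_s=\{(a(p),n)\mid n\in N_i\}$. Let $X_s$ be the span of the vectors $h_t$ already chosen. The restrictions $\xi_b|_{X_s}$, $b\in I_s$, form a bounded family in a finite-dimensional space. Choose a finite set $J\subset I_s$ whose restrictions span them all. Then choose distinct $a(s),b\in I_s\setminus J$ with restrictions so close that

$$
\zeta_s:=\xi_{a(s)}-\xi_b-\sum_{j\in J}c_j\xi_j
$$

vanishes on $X_s$ for some coefficients with $\sum_j|c_j|\le1$. By Helly's lemma, there is $h_s\in X$ with $\|h_s\|\le\|z_{a(s)}\|+1$ that agrees with $z_{a(s)}$ on $\zeta_s$ and on all earlier functionals $\zeta_t$.

Both families are bounded. If $s$ comes after $t$, both sides of (4.1) vanish. Otherwise $\langle\zeta_s,h_t\rangle=\langle z_{a(t)},\zeta_s\rangle$, which is $1$ for $s=\emptyset$. For $s\ne\emptyset$, the set $I_s$ contains an initial segment of $a(t)$ exactly when $s\preceq t$, and that segment is $a(s)$. This proves (4.1). ∎

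**Theorem 4.5.** *Let $X$ and $Y$ be Asplund, and fix $K$ and $\mathcal V$ as in Section 1. The following are equivalent.*

*(a) For all $\Omega,f,g$ satisfying (A1) and (A2), and all $\vartheta\in K$, every weakly robust $\vartheta$-quasi-efficient point satisfies $(\mathrm L_\vartheta)$.*

*(b) Statement (a) holds for $\vartheta=0$.*

*(c) $X^*$ is Asplund or $\mathcal V$ is scattered.*

*Proof.* Theorem 4.1 gives (c)⇒(a), and (a)⇒(b) is trivial. Suppose that (c) fails. We construct a problem violating (b).

Take the families of Lemma 4.4, and put $M=\sup_t\|h_t\|$ and $m(x)=\langle\zeta_\emptyset,x\rangle$. A nonscattered compact Hausdorff space maps continuously onto $[0,1]$ [16]. Hence there are a closed set $\mathcal P\subset\mathcal V$ and a continuous surjection $\pi:\mathcal P\to\{0,1\}^{\mathbb N}$. Put

$$
\mathbb D_v=\{s\in\mathbb D\mid s\not\preceq\pi(v)\}\quad(v\in\mathcal P),\qquad\mathbb D_v=\mathbb D\quad(v\notin\mathcal P),
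$$

and define

$$
f(x)=-m(x)\,e,\qquad g(x,v)=m(x)-2\sup_{s\in\mathbb D_v}\langle\zeta_s,x\rangle.
$$

These maps have a common global Lipschitz constant. For every $s$ the set $\{v\mid s\in\mathbb D_v\}$ is open, so (A2) holds.

Let $\Omega$ be the closure of the set $\Omega_0$ of all vectors

$$
u=\sum_{t\preceq p}\alpha_th_t,\qquad p\in\mathbb D,\quad\alpha_t\ge0.
$$

For such $u$, (4.1) gives $\langle\zeta_s,u\rangle=\sum_{s\preceq t\preceq p}\alpha_t$. Each $\mathbb D_v$ contains all extensions of its elements, so

$$
m(u)=\sum_{t\preceq p}\alpha_t,\qquad g(u,v)=m(u)-2\sum_{t\preceq p,\ t\in\mathbb D_v}\alpha_t. \tag{4.2}
$$

Choosing $v\in\mathcal P$ with $p\preceq\pi(v)$, we see that $\max_vg(u,v)=m(u)\ge\|u\|/M$. By continuity this holds on all of $\Omega$. Thus $F=\{0\}$, and $0$ is weakly robust efficient.

Let $(y^*,\mu)$ be any multiplier, and write $L=L_{y^*,\mu}$. For $u\in\Omega_0$ as above, choose $q\succeq p$ that belongs to $\mathbb D_v$ for every $v\in\operatorname{supp}\mu$. This is possible because only finitely many branches must be avoided. For $r>0$ we have $u+rh_q\in\Omega_0$, and (4.2) gives

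$$
L(u+rh_q)=L(u)-r\Big(\langle y^*,e\rangle+\sum_v\mu_v\Big)=L(u)-r. \tag{4.3}
$$

Now let $x\in\Omega$. For each $r>0$, choose $u\in\Omega_0$ within $r^2$ of $x$, and put $x_r=u+rh_q$. Then

$$x_r\in\Omega,\qquad\|x_r-x\|\le Mr+r^2,\qquad L(x_r)\le L(x)-r+O(r^2).$$

Letting $r\downarrow0$, we conclude that

$$
\|\xi\|\ge1/M\quad\text{for every multiplier, every }x\in\Omega\text{ and every }\xi\in\widehat\partial(L_{y^*,\mu}+\delta_\Omega)(x). \tag{4.4}
$$

Hence $(\mathrm L_0)$ fails at $0$. ∎

**Remark 4.2.** By (4.4), the rule fails in this problem even if $x$ may range over all of $\Omega$ and inactive scenarios are admitted.

Nor does it help to require continuity in $v$. By (4.2), the constraints indexed by branches define a Lipschitz map from $\Omega$ into $C(\{0,1\}^{\mathbb N})$. It has a Lipschitz extension to $X$, because this space is an absolute Lipschitz retract [11]. Identify $\{0,1\}^{\mathbb N}$ with the Cantor set, interpolate affinely on the complementary intervals, and compose with a continuous surjection $\mathcal V\to[0,1]$. The new constraint is continuous, has the same feasible set, and creates no new Lagrangians on $\Omega$.

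For a related use of trees with branching at all scales, see [10].

## 5 Robust duality

Condition (1.1) also decides whether generalized convexity suffices to close the duality gap. For $\bar x\in F$ and $R>0$, consider the dual value

$$
d_R(\bar x)=\sup_{(y^*,\mu)}\ \inf_{x\in\Omega\cap B(\bar x,R)}\big\{L_{y^*,\mu}(x)-\langle y^*,f(\bar x)\rangle\big\},
$$

where the supremum is over all multipliers. Taking $x=\bar x$ gives weak duality, $d_R(\bar x)\le0$. If $\bar x$ is weakly robust efficient, (2.1) shows that the value with infimum and supremum interchanged is $0$. Strong duality therefore means $d_R(\bar x)=0$.

We use Hanson's invexity [8], with a bound on the kernel of the kind imposed in [19, Definition 2.1].

**Definition 5.1.** Problem (RP) is *uniformly invex* if there is $C>0$ with the following property. For every Lagrangian $L$, all $x,x'\in\Omega$ and every $\xi\in\widehat\partial(L+\delta_\Omega)(x)$, some $w\in X$ satisfies

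$$L(x')-L(x)\ge\langle\xi,w\rangle,\qquad\|w\|\le C\|x'-x\|.$$

**Theorem 5.1. (Strong duality)** *In the setting of Theorem 4.5, conditions (a)–(c) are equivalent to:*

*(d) For every uniformly invex problem satisfying (A1) and (A2), every weakly robust efficient point $\bar x$ and every $R>0$, one has $d_R(\bar x)=0$.*

*Proof.* Assume (b). Near $\bar x$, all Lagrangians have a common Lipschitz constant $\ell_1$. For small $\varepsilon>0$, take $x$ and $L=L_{y^*,\mu}$ from $(\mathrm L_0)$. For $x'\in\Omega\cap B(\bar x,R)$, uniform invexity gives

$$
L(x')\ge L(x)-C\varepsilon(R+\varepsilon)\ge\langle y^*,f(\bar x)\rangle-\varepsilon-\ell_1\varepsilon-C\varepsilon(R+\varepsilon).
$$

Letting $\varepsilon\downarrow0$ proves (d).

Conversely, suppose that (c) fails, and take the problem constructed in the proof of Theorem 4.5. Its Lagrangians have a common global Lipschitz constant $\ell_1$. By (4.4), each subgradient $\xi$ in Definition 5.1 admits a unit vector $h$ with $\langle\xi,h\rangle\le-1/(2M)$. The choice $w=2M\ell_1\|x'-x\|\,h$ shows that the problem is uniformly invex.

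On the other hand, (4.3) with $u=0$ and $r=R/M$ gives $d_R(0)\le-R/M<0$. Thus (d) fails. ∎
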